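# Nonparametric Estimation of the Potential Impact Fraction and the Population Attributable Fraction with Many Exposures

Claude

*Autonomous unpublished manuscript*

**Summary.** The potential impact fraction can be estimated by averaging relative risks from an external study of size $m$ over an exposure survey of size $n$. Chan et al. (2022) established asymptotic normality of this estimator for a fixed number $k$ of exposures. We determine how large $k$ can be. With an exponential relative risk and $n\asymp m$, their estimator can lose its mean-zero normal limit once $k$ is of order $\sqrt m$. We prove that a corrected estimator is asymptotically normal at the parametric rate, with a consistent variance estimator, throughout the range $k=O(m)$. The result needs no sparsity, no parametric exposure model and no restriction on $n/m$. No estimator attains this rate uniformly beyond that range. For normally distributed coefficient estimates, we also find the minimax risk, up to constants, for all $n$, $m$ and $k$ and every continuous link. For the exponential link the risk is explicit, and consistent estimation is possible exactly when $k\le m\cdot\min(n,m)^{o(1)}$. The same risk is attainable without normality from a meta-analysis of sufficiently many unbiased studies.

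**Key words:** High-dimensional exposures; Minimax rate; Population attributable fraction; Potential impact fraction.

## 1. Introduction

The potential impact fraction (PIF) is the proportion of disease cases that would be avoided under a specified change in exposure. When the change removes the exposure altogether, it is called the population attributable fraction (PAF). The two inputs often come from different sources: the exposure distribution from a survey, and the relative risks from an earlier study or a meta-analysis. For a whole diet, a mixture of pollutants or a polygenic profile, the relative risk involves many coefficients, each estimated imprecisely.

Chan et al. (2022) proposed the "empirical method", which averages the estimated relative risks over the survey. Their Theorem 1 gives consistency and a mean-zero normal limit at rate $\sqrt n$ when the number $k$ of exposures is fixed and $n/m$ has a finite limit. Glynn et al. (2020) give related limit theorems for sample averages evaluated at an estimated point.

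Growing dimension has been studied for a *known* functional of an unknown vector. Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026) obtain normal limits by bias reduction when the dimension is of smaller order than the sample size. Cai and Low (2011), Collier and Comminges (2019), and Polyanskiy and Wu (2021) find minimax rates for the average of a function over independently observed coordinates. The recent preprint arXiv:2612.26386 obtains minimax rates and normal limits for such coordinate averages when the fitted coordinates are dependent and inconsistent. In our setting, a coordinate average corresponds to a categorical exposure with a known uniform distribution. The PIF averages over arbitrary directions, drawn from an unknown distribution that is seen only through the survey.

In this paper, we extend the conclusion of Chan et al. from fixed $k$ to $k=O(m)$, construct confidence intervals, and prove that this range is the largest possible. We then determine the optimal error at every dimension. It depends on the noise level $k/m$ and on the effective number of observations $\min(n,k)$. Finally, we attain this error without normality and illustrate the correction in an example.

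## 2. Background

### 2.1 Potential impact fraction

Let $X\in\mathbb R^k$ be the exposure, with unknown law $P$, and let a known measurable map $g$ describe the counterfactual. We consider relative risks
$$RR(x;\beta)=\rho(\beta^Tx),\qquad \rho(0)=1,$$
and call $\rho$ the link. The two examples in Chan et al. are the exponential link $e^t$ and the linear link $1+t$. Put
$$\mu^{\rm obs}=E\rho(\beta^TX),\qquad \mu^{\rm cft}=E\rho(\beta^Tg(X)),\qquad \gamma=\mu^{\rm cft}/\mu^{\rm obs}.$$
Then $\mathrm{PIF}=1-\gamma$, and the PAF is the case $g=0$.

We observe a random sample $X_1,\dots,X_n$ from $P$. An independent study provides $\hat\beta$, whose exact or asymptotic covariance is the positive definite matrix $V=\Sigma_\beta/m$. Write $N=\min(n,m)$, so that the parametric rate is $N^{-1/2}$.

### 2.2 Problems with the empirical method

The empirical method estimates $\mu^{\rm obs}$ by $\hat\mu^{\rm obs}=n^{-1}\sum_i\rho(\hat\beta^TX_i)$. Take the exponential link, $\hat\beta\sim\mathcal N(\beta,I_k/m)$, and $k$ binary exposures coded as $\pm1$. Every individual's estimated log relative risk then has variance $s=k/m$, and $E\hat\mu^{\rm obs}=e^{s/2}\mu^{\rm obs}$. In terms of the corrected estimator $\widetilde{\mathrm{PAF}}$ defined below, the empirical estimator satisfies
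$$\widehat{\mathrm{PAF}}-\mathrm{PAF}=(1-e^{-s/2})(1-\mathrm{PAF})+e^{-s/2}(\widetilde{\mathrm{PAF}}-\mathrm{PAF}).\tag{1}$$
Under the conditions of Theorem 1, the last term has mean-zero normal limits at rate $\sqrt N$. The empirical method is therefore correctly centered only if $k=o(m/\sqrt N)$, and it is inconsistent if $k\asymp m$. A larger survey does not reduce this bias.

## 3. Methods

### 3.1 Corrected method

For $v\ge0$ define
$$\rho_v(y)=\sum_{j\ge0}\frac{(-v/2)^j}{j!}\rho^{(2j)}(y).\tag{2}$$
If $Y\sim\mathcal N(t,v)$, then $\rho_v(Y)$ is unbiased for $\rho(t)$. This device is due to Kolmogorov (1950) and is familiar in measurement error models (Stefanski, 1989; Nakamura, 1990).

Let $\hat V$ be a symmetric estimate of $V$, and put $R_l(x)=\rho^{(l)}_{x^T\hat Vx}(\hat\beta^Tx)$. The corrected estimator is $\widetilde{\mathrm{PIF}}=1-\tilde\gamma$, where
$$\tilde\mu^{\rm obs}=\frac1n\sum_iR_0(X_i),\qquad \tilde\mu^{\rm cft}=\frac1n\sum_iR_0(g(X_i)),\qquad \tilde\gamma=\tilde\mu^{\rm cft}/\tilde\mu^{\rm obs}.$$
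To estimate its variance, let $\Pi(x,y)=\sum_{l\ge0}(-x^T\hat Vy)^lR_l(x)R_l(y)/l!$ and
$$\tilde\omega^2=-\frac{1}{(n\tilde\mu^{\rm obs})^2}\sum_{i\ne j}\Big\{\tilde\gamma^2\,\Pi(X_i,X_j)-2\tilde\gamma\,\Pi(X_i,g(X_j))+\Pi(g(X_i),g(X_j))\Big\}.$$
A negative value is replaced by zero. For the exponential link these formulas reduce to
$$R_0(x)=\exp(\hat\beta^Tx-x^T\hat Vx/2),\qquad \Pi(x,y)=R_0(x+y).$$

We let $n,m\to\infty$ at arbitrary relative rates. All of $k$, $P$, $\beta$, $g$ and $V$ may vary along the sequence. Below, $Y$ stands for each of $X$ and $g(X)$.

**(C1)** The link $\rho$ is entire, and $|\rho^{(l)}(t)|\le a^lG(t)$ for all real $t$ and $l\ge0$, for some $a\ge1$ and some measurable $G$. For a fixed $q\in(2,4]$, $E\,G(\beta^TY)^q=O(1)$. Also, $\mu^{\rm obs}$ is bounded away from zero.

**(C2)** For a constant $A$, $V^{1/2}E(YY^T)V^{1/2}\preceq(A/m)I_k$. For a bounded sequence $s_n$, $n\Pr(Y^TVY>s_n)\to0$.

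**(C3)** On a suitable probability space, $V^{-1/2}(\hat\beta-\beta)=Z+\delta$, where $Z\sim\mathcal N(0,I_k)$, $|\delta|=o_p(1)$, and $(Z,\delta,\hat V)$ is independent of the survey. The error $\epsilon=\|V^{-1/2}\hat VV^{-1/2}-I_k\|_{\rm op}$ satisfies $\epsilon(1+s_n\sqrt N)=o_p(1)$.

The exponential and linear links have $G(t)=e^t$ and $G(t)=1+|t|$, respectively. Suppose that $Y$ has bounded coordinates and that $\Sigma_\beta$ and $E(YY^T)$ have bounded eigenvalues. Then (C2) holds whenever $k=O(m)$. By Strassen (1965), the coupling in (C3) exists when the Lévy–Prokhorov distance to $\mathcal N(0,I_k)$ tends to zero. For fixed $k$, this is ordinary asymptotic normality.

Define
$$\phi(x)=\gamma\rho(\beta^Tx)-\rho(\beta^Tg(x)),\qquad D=E\{\gamma\rho'(\beta^TX)X-\rho'(\beta^Tg(X))g(X)\}.$$

**Theorem 1.** *Under (C1)–(C3), there is a deterministic sequence $\omega_n^2=O(1/N)$ with the following properties.*

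*(a) $\widetilde{\mathrm{PIF}}-\mathrm{PIF}=O_p(N^{-1/2})$. Along any subsequence on which $N\omega_n^2\to\omega^2$,*
$$\sqrt N\,(\widetilde{\mathrm{PIF}}-\mathrm{PIF})\ \xrightarrow{\ d\ }\ \mathcal N(0,\omega^2).$$

*(b) $\tilde\omega^2=\omega_n^2+o_p(1/N)$. Hence, if $\liminf N\omega_n^2>0$, the interval $\widetilde{\mathrm{PIF}}\pm z_{1-\alpha/2}\,\tilde\omega$ has asymptotic coverage $1-\alpha$.*

*(c) $\omega_n^2\ge\{E\phi(X)^2/n+D^TVD\}/(\mu^{\rm obs})^2+o(1/N)$, with equality if $s_n\to0$.*

All proofs are in the Appendix. Part (c) shows that the fixed-dimensional variance formula remains correct when $s_n\asymp k/m\to0$.

For the exponential link and positive definite $\Sigma_\beta$, Theorem 1 contains the theorem of Chan et al. Fix $k$, $P$, $\beta$ and $g$, let $n=O(m)$, and let $Ee^{b^TY}<\infty$ for every $b$. Then (C1)–(C3) hold with $q=4$, $s_n=\sqrt n/m$, any asymptotically normal $\hat\beta$ and any consistent estimate of $\Sigma_\beta$. The corrected and empirical estimators differ by $O_p(1/m)$.

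For the linear link the two estimators coincide. In that case integrability alone does not suffice, since an exposure of infinite variance destroys the $\sqrt n$ rate of the sample mean.

### 3.2 Polynomial method and optimal rates

To find the limits of the problem, let $\hat\beta\sim\mathcal N(\beta,V)$ with $V$ known. Fix $A\ge1$ and $B>0$. Consider all $(P,\beta)$ such that, for $Y=X$ and $Y=g(X)$,
$$|\beta^TY|\le B\ \text{ and }\ Y^TVY\le k/m\ \text{ a.s.},\qquad V^{1/2}E(YY^T)V^{1/2}\preceq(A/m)I_k.\tag{3}$$
Let $\mathcal R_g$ be the minimax mean squared error for the PIF over this class. Thus $\mathcal R_0$ refers to the PAF. Put
$$s=k/m,\qquad d=\min(n,k).$$
With $\zeta\sim\mathcal N(0,1)$, write $T_sh(t)=Eh(t+\sqrt s\zeta)$ and
$$\Delta_\rho(s,d)=\inf_h\Big\{\sup_{|t|\le B}|T_sh(t)-\rho(t)|^2+\frac1d\sup_{|t|\le B}\operatorname{Var}h(t+\sqrt s\zeta)\Big\}.$$
The infimum is over measurable $h:\mathbb R\to\mathbb R$ with finite variances. The next theorem reduces the estimation of the PIF to this one-dimensional problem.

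**Theorem 2.** *Let $\rho$ be continuous, positive and nonconstant on $[-B,B]$. For all $n$, $m$, $k$ and $V$,*
$$\mathcal R_0\ \asymp\ \sup_g\mathcal R_g\ \asymp\ \frac1n+\Delta_\rho(s,d),$$
*with constants depending only on $\rho$, $A$ and $B$.*

The lower bound uses the duality argument of Polyanskiy and Wu (2021); see also Juditsky and Nemirovski (2009). Two further ideas are needed. The first removes a remainder of order $1/k$, which would make the bound empty when $k\ll N$. The second hides the unsampled exposure categories when $k>n$.

The risk can be evaluated for both standard links. Let
$$b_l=\frac{(B/2)^l}{l!},\qquad \kappa_L=\sum_{l=1}^L\frac{s^l}{l!},\qquad \Psi(s,d)=\inf_{L\ge0}\Big\{b_{L+1}^2+\frac{\kappa_L}{d}\Big\}.$$

**Theorem 3.** *For the exponential link, $\Delta_\rho\asymp\Psi$ with constants depending only on $B$. Consequently,*
$$\mathcal R_0\ \asymp\ \frac1n+\inf_{L\ge0}\left[\Big\{\frac{(B/2)^{L+1}}{(L+1)!}\Big\}^2+\frac1{\min(n,k)}\sum_{l=1}^L\frac{(k/m)^l}{l!}\right].\tag{4}$$
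*For the linear link with $B<1$, $\mathcal R_0\asymp\min\{1,\ 1/n+1/m+k/(mn)\}$.*

The rate (4) is attained by a "polynomial method". Choose $L$ to attain the infimum within a factor of two, and let $p$ interpolate $e^t$ at the $L+1$ Chebyshev nodes of $[-B,B]$. Apply the corrected method with $p$ in place of $\rho$, and clip both estimated means to $[e^{-B},e^B]$.

**Corollary 1.** *Let $n,m\to\infty$. For the exponential link:*

*(a) $\mathcal R_0=O(1/N)$ if and only if $k=O(m)$. If $k/m\to\infty$, no estimator of the PAF has error $O_p(N^{-1/2})$ uniformly over (3).*

*(b) $\mathcal R_0\to0$ if and only if $\log^+(k/m)=o(\log N)$.*

*(c) If $n\asymp m$ and $k\asymp m(\log n)^c$ with $c\ge1$, then $\mathcal R_0=n^{-2/(1+c)+o(1)}$.*

*For a general link as in Theorem 2:*

*(d) If $n\asymp m\asymp k$ and $\mathcal R_0=O(1/n)$, then $\rho$ agrees on $[-B,B]$ with an entire function.*

Thus the dimension range of Theorem 1 cannot be enlarged. Nor can its analytic link be replaced by a merely differentiable one.

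### 3.3 Meta-analytic method

Normality is unnecessary when the individual studies of a meta-analysis are available. Let $\hat\beta_1,\dots,\hat\beta_J$ be independent of each other and of the survey. Assume only that
$$E\hat\beta_j=\beta,\qquad \operatorname{Cov}(\hat\beta_j)\preceq JV.\tag{5}$$
Write $(J)_l=J!/(J-l)!$. In the polynomial method, replace $R_0(x)$ by the $U$-statistic
$$\check R(x)=\sum_{S\subset\{1,\dots,J\},\ |S|\le L}\frac{p^{(|S|)}(0)}{(J)_{|S|}}\prod_{j\in S}\hat\beta_j^Tx.$$
Multiplying independent unbiased estimates is also the basis of the estimators of Koltchinskii and Li (2023). Let $L_n$ be the least $L\ge0$ with $b_{L+1}^2\le1/n$, so that $L_n\sim\log n/(2\log\log n)$.

**Theorem 4.** *For the exponential link and $J\ge L_n^2$, the minimax risk for the PAF over (3) and (5) has the order (4). The meta-analytic method attains this bound for every $g$, with $L$ minimizing $b_{L+1}^2+\kappa_L/d$ over $0\le L\le L_n$.*

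This estimator does not use the matrix $V$.

## 4. Illustrative Example

Let $X$ be uniform on $\{-1,1\}^k$, let every coefficient equal $\sigma/\sqrt k$, and let $\hat\beta\sim\mathcal N(\beta,I_k/m)$. Use the exponential link, with $k\to\infty$ and $k/m\to s$. Then $\mu^{\rm obs}=\cosh^k(\sigma/\sqrt k)\to e^{\sigma^2/2}$, and Theorem 1 applies. Independence of the coordinates gives
$$ER_0(X_1)^2=e^{k/m}\cosh^k\frac{2\sigma}{\sqrt k},\qquad \frac{ER_0(X_1)R_0(X_2)}{(\mu^{\rm obs})^2}=\Big\{\cosh\frac1m+\tanh^2\frac{\sigma}{\sqrt k}\,\sinh\frac1m\Big\}^k.$$
For the PAF it follows that
$$\omega_n^2\sim e^{-\sigma^2}\Big\{\frac{e^{\sigma^2+s}-1}{n}+\frac{\sigma^2+s/2}{m}\Big\}.$$

We choose $\sigma$ so that the limiting PAF is 0.345, the value reported by Chan et al. for sugar-sweetened beverages. Table 1 evaluates (1) and $\omega_n$.

**Table 1.** Asymptotic values, computed from the formulas above, with $n=m=10{,}000$.

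| $k/m$ | Limit, empirical method | Limit, corrected method | Standard error, corrected method |
|---|---|---|---|
| 0 | 0.345 | 0.345 | 0.0097 |
| 0.1 | 0.377 | 0.345 | 0.0103 |
| 0.5 | 0.490 | 0.345 | 0.0130 |
| 1 | 0.603 | 0.345 | 0.0169 |
| 2 | 0.759 | 0.345 | 0.0278 |

At $k/m=0.1$, the bias of the empirical method is already about three standard errors. The fixed-dimensional variance formula gives a standard error of 0.0097 in every row, so the variance needs correcting as well as the point estimate.

## 5. Discussion

The PIF can be estimated at the parametric rate even when individual relative risks cannot be estimated consistently. For the exponential link, this holds up to $k=O(m)$ and no further. Consistency persists over a slightly larger range, with the optimal error given by (4).

The results have limitations. They concern relative risks that depend on one linear index, although $X$ may include splines, interactions and category indicators. When $k$ grows, (C3) is a substantive assumption about the external study. For example, the ordinary logistic maximum likelihood estimator is biased when $k\asymp m$ (Sur and Candès, 2019). Theorem 4 removes normality but keeps unbiasedness, and it does not provide confidence intervals. The lower bounds are worst-case statements, so sparsity or a known exposure law may permit faster rates. A causal interpretation still requires $\beta$ to be causal and transportable.

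## Appendix: Proofs and Derivations

Write $u(x)=V^{1/2}x$. Tensors carry the Hilbert–Schmidt norm. Constants $C$ may change from line to line and do not depend on $n$, $m$ or $k$.

### A.1 Preliminaries

**Lemma 1.** *Let $M$ be a finite measure. Let $u$ be an $\mathbb R^k$-valued function with $|u|^2\le s$ and $\int uu^T\,dM\preceq\tau I_k$. For $f\in L^2(M)$ and $l\ge1$,*
$$\Big\|\int f\,u^{\otimes l}\,dM\Big\|^2\le s^{l-1}\tau\int f^2\,dM.$$

*Proof.* View a tensor $K$ of norm one as a linear map from $\mathbb R^k$ to $(\mathbb R^k)^{\otimes(l-1)}$. Then $\langle K,u^{\otimes l}\rangle^2\le s^{l-1}\|Ku\|^2$ and $\int\|Ku\|^2dM\le\tau$. Apply Cauchy–Schwarz and maximize over $K$. ∎

Let $f$ be smooth with $\|\nabla^lf(z)\|\le c^{l+1}e^{c|z|}$ for some $c$ and all $l\ge0$. Then
$$Ef(Z)^2=\sum_{l\ge0}\frac{\|E\nabla^lf(Z)\|^2}{l!},\qquad \{Ef(Z)\}^2=\sum_{l\ge0}\frac{(-1)^l}{l!}E\|\nabla^lf(Z)\|^2.\tag{A.1}$$
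The first identity is Parseval's formula for Hermite polynomials. The second is the alternating series of Houdré and Kagan (1995). To obtain it, apply the first identity to each $\nabla^lf$ and use $\sum_{l=0}^r(-1)^l\binom rl=0$ for $r\ge1$.

### A.2 Proof of Theorem 1

**Step 1: truncation.** Condition $P$ on the event that $|u(X)|^2\le s_n$ and $|u(g(X))|^2\le s_n$. Its complement has probability $o(1/n)$, so the law of the survey changes by $o(1)$ in total variation. By Hölder's inequality, $\mu^{\rm obs}$, $\mu^{\rm cft}$ and $\gamma$ change by $o(n^{-1/2})$, and $E\phi^2$ changes by $o(1)$. By Cauchy–Schwarz and (C2), $V^{1/2}D$ changes by $o(m^{-1/2})$. The hypotheses persist with larger constants. We may therefore assume that both bounds hold surely.

**Step 2: derivative bounds.** Expanding (2) in a Taylor series about $t$ gives
$$|\rho_v^{(l)}(t+y)|\le a^lG(t)e^{a^2v/2+a|y|},\qquad \partial_v\rho_v=-\tfrac12\rho_v'',\qquad E\rho_v^{(l)}(t+\sqrt v\zeta)=\rho^{(l)}(t).\tag{A.2}$$

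Index the $2n$ points $X_i$ and $g(X_i)$ as $x_\alpha$. Give them coefficients $c_\alpha=\gamma$ and $c_\alpha=-1$, respectively; these are bounded by (C1). Set $u_\alpha=u(x_\alpha)$, $G_\alpha=G(\beta^Tx_\alpha)$, and
$$w_\alpha^{(l)}(z)=c_\alpha\rho^{(l)}_{|u_\alpha|^2}(\beta^Tx_\alpha+u_\alpha^Tz),\qquad W_\alpha(z)=G_\alpha e^{a|u_\alpha^Tz|}.$$
Then $|w_\alpha^{(l)}|\le Ca^lW_\alpha$. Let $\psi(X_i,z)$ be the sum of the two terms $w_\alpha^{(0)}(z)$ belonging to individual $i$. Define
$$F(z)=\frac1n\sum_i\psi(X_i,z),\qquad\text{so that}\qquad\nabla^lF=\frac1n\sum_\alpha w_\alpha^{(l)}u_\alpha^{\otimes l}.$$

Write $\|f\|_r^r=n^{-1}\sum_\alpha|f_\alpha|^r$, and let $E_Z$ denote expectation given the survey. Minkowski's inequality in $L^{4/q}$ gives
$$E_Z\|W(Z)\|_q^4\le C\|G\|_q^4=O_p(1).\tag{A.3}$$

We bound $\tau=\|n^{-1}\sum_\alpha u_\alpha u_\alpha^T\|_{\rm op}$ by the argument of Rudelson (1999). For symmetric $r\times r$ matrices $M_i$ and independent random signs $\varepsilon_i$, Theorem 4.1.1 of Tropp (2015) gives
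$$E\Big\|\sum\varepsilon_iM_i\Big\|_{\rm op}\le\Big\{2\log(2r)\Big\|\sum M_i^2\Big\|_{\rm op}\Big\}^{1/2}.$$
Let $\bar\tau=E\|n^{-1}\sum_iu(X_i)u(X_i)^T\|_{\rm op}$. Symmetrize, and apply this inequality on the span of the $u(X_i)$, which has dimension at most $n$. We obtain
$$\bar\tau\le A/m+2\{2s_n\bar\tau\log(2n)/n\}^{1/2}.$$
The same argument applies to the $g(X_i)$. Hence
$$\tau=O_p\{1/m+s_n\log(2n)/n\}=O_p(\log N/N).$$
With $\eta=1/2-1/q>0$, this and (C3) yield
$$\tau^{1+\eta}=o_p(1/N),\qquad \epsilon\tau=o_p(1/N).\tag{A.4}$$

For a unit vector $\nu$, the values $\nu^Tu_\alpha$ are bounded and $\|\nu^Tu\|_2^2\le\tau$. Hölder's inequality therefore gives
$$\|(\nu^Tu)W\|_2\le\|\nu^Tu\|_{1/\eta}\|W\|_q\le C\tau^\eta\|W\|_q.\tag{A.5}$$
By Lemma 1, for all $z$ and $l\ge1$,
$$\|\nabla^lF\|\le C^l\tau^{1/2}\|W\|_q,\qquad \|\partial_\nu\nabla^lF\|\le C^l\tau^{1/2+\eta}\|W\|_q.\tag{A.6}$$

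**Step 3: the conditional variance concentrates.** By (A.2), $E_Z\psi(x,Z)=\phi(x)$. Regard $\xi(x)=\psi(x,\cdot)-\phi(x)$ as an element of $L^2(\mathcal N(0,I_k))$. Then
$$\Gamma:=\operatorname{Var}_ZF(Z)=\Big\|\frac1n\sum_i\xi(X_i)\Big\|^2.$$
By (A.1), $\langle\xi(x),\xi(x')\rangle=\sum_{l\ge1}\langle K_l(x),K_l(x')\rangle/l!$, where
$$K_l(x)=\gamma\rho^{(l)}(\beta^Tx)u(x)^{\otimes l}-\rho^{(l)}(\beta^Tg(x))u(g(x))^{\otimes l}.$$
Let $\bar G(x)=G(\beta^Tx)+G(\beta^Tg(x))$. The series and Lemma 1, applied to $P$, give
$$\|E\xi(X)\|^2=D^TVD+O(s_n/m)=O(1/m),\qquad \|\xi(x)\|^2\le Cs_n\bar G(x)^2.\tag{A.7}$$
The remainder $O(s_n/m)$ is nonnegative.

For an independent copy $X'$ of $X$, let $H$ be the largest of the four values $|y^TVy'|$ with $y\in\{X,g(X)\}$ and $y'\in\{X',g(X')\}$. Then $H$ is bounded, $EH^2\le4As_n/m\to0$, and
$$|\langle\xi(X),\xi(X')\rangle|\le C\bar G(X)\bar G(X')H.$$
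Since $q>2$, Hölder's inequality shows that $\Lambda^2:=E\langle\xi(X),\xi(X')\rangle^2\to0$. The covariance operator of $\xi(X)$ has Hilbert–Schmidt norm at most $\Lambda$.

With $\xi_i^0=\xi(X_i)-E\xi(X)$, we have
$$\Gamma=\|E\xi\|^2+\frac2n\sum_i\langle E\xi,\xi_i^0\rangle+\frac1{n^2}\sum_{i\ne j}\langle\xi_i^0,\xi_j^0\rangle+\frac1{n^2}\sum_i\|\xi_i^0\|^2.$$
The second and third terms have mean zero. Their variances are at most $4\Lambda\|E\xi\|^2/n$ and $2\Lambda^2/n^2$, and both are $o(N^{-2})$. The last term equals its mean plus $o_p(1/n)$, by the weak law for uniformly integrable arrays. Thus $\Gamma=E\Gamma+o_p(1/N)$, where $E\Gamma=\|E\xi\|^2+E\|\xi_1^0\|^2/n$.

Define
$$\omega_n^2=\{E\Gamma+E\phi(X)^2/n\}/(\mu^{\rm obs})^2.$$
By (A.7), $\omega_n^2=O(1/N)$ and part (c) holds.

**Step 4: the limit of $F(Z)$.** Pass to a subsequence on which $NE\Gamma\to\sigma_1^2$, $(N/n)E\phi^2\to\sigma_2^2$, and $\mu^{\rm obs}$ converges.

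We use the Gaussian case of Theorem 2.2 of Chatterjee (2009). If $f\in C^2$ and $Ef(Z)^4<\infty$, the total variation distance between $f(Z)$ and the normal law with the same mean and variance is at most
$$2\sqrt5\,(E|\nabla f|^4)^{1/4}(E\|\nabla^2f\|_{\rm op}^4)^{1/4}/\operatorname{Var}f(Z).$$
Apply this to $F$, given the survey. By (A.3) and (A.6), the bound is $O_p(\tau^{1+\eta})/\Gamma$, which is $o_p(1)$ when $\sigma_1>0$. When $\sigma_1=0$, use Chebyshev's inequality instead. In either case, the conditional characteristic function of $\sqrt N\{F(Z)-E_ZF(Z)\}$ converges in probability to that of $\mathcal N(0,\sigma_1^2)$.

The remaining term $\sqrt N\,E_ZF(Z)=\sqrt Nn^{-1}\sum_i\phi(X_i)$ depends only on the survey. Since $E\phi(X)=0$, it converges to $\mathcal N(0,\sigma_2^2)$ by Lyapunov's theorem. Bounded convergence of characteristic functions gives $\sqrt NF(Z)\to\mathcal N(0,\sigma_1^2+\sigma_2^2)$.

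**Step 5: proof of (a).** Work on the event $\{|\delta|\le1,\ \epsilon\le1\}$, whose probability tends to one. Note that $W_\alpha(Z+z)\le CW_\alpha(Z)$ for $|z|\le1$. Put $\hat F=\gamma\tilde\mu^{\rm obs}-\tilde\mu^{\rm cft}$. By (A.2), (A.6) and Taylor's formula,
$$|\hat F-F(Z)|\le|\nabla F(Z)|\,|\delta|+C(\epsilon s_n+\tau^{1/2+\eta})\|W(Z)\|_q.$$
Given $Z$, the vector $\nabla F(Z)$ is an average of $n$ independent terms. Bounding its mean by Lemma 1 gives $E|\nabla F(Z)|^2\le C(1/m+1/n)$. Hence $\hat F=F(Z)+o_p(N^{-1/2})$.

The same argument with coefficients $(1,0)$ in place of $(\gamma,-1)$, after centering, gives $\tilde\mu^{\rm obs}=\mu^{\rm obs}+O_p(N^{-1/2})$. Since $\widetilde{\mathrm{PIF}}-\mathrm{PIF}=\hat F/\tilde\mu^{\rm obs}$, part (a) follows.

**Step 6: proof of (b).** Define
$$Q(z)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l!}\|\nabla^lF(z)\|^2,\qquad S(z)=\frac1n\sum_i\sum_{l\ge0}\frac{(-1)^l}{l!}\|\nabla^l\psi(X_i,z)\|^2.$$
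By (A.1), $E_ZQ=\Gamma$ and $E_ZS=n^{-1}\sum_i\phi(X_i)^2$. By (A.5) and (A.6),
$$|\nabla Q|\le C\tau^{1+\eta}\|W\|_q^2,\qquad |\nabla S|\le C\tau^\eta\|W\|_q^2.$$
The Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$, together with (A.3), (A.4), Step 3 and the weak law, gives
$$Q(Z)=E\Gamma+o_p(1/N),\qquad S(Z)=E\phi^2+o_p(1).$$

Let $\Omega=V^{-1/2}\hat VV^{-1/2}$. Form $\hat Q$ and $\hat S$ from $Q$ and $S$ by two substitutions. First, replace $w_\alpha^{(l)}$ by $\hat w_\alpha^{(l)}=\hat c_\alpha R_l(x_\alpha)$, where $\hat c_\alpha$ has $\tilde\gamma$ in place of $\gamma$. Second, replace each tensor $u_\alpha^{\otimes l}$ by $(\Omega^{1/2}u_\alpha)^{\otimes l}$.

Because $\sum_\alpha\hat w_\alpha^{(0)}=0$, expanding the squares shows that
$$\frac1{n^2}\sum_{\alpha,\alpha'}\hat c_\alpha\hat c_{\alpha'}\Pi(x_\alpha,x_{\alpha'})=-\hat Q.$$
The pairs belonging to a single individual contribute $\hat S/n$. Thus, before truncation at zero, $(\tilde\mu^{\rm obs})^2\tilde\omega^2=\hat Q+\hat S/n$.

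The second substitution changes a squared tensor norm by at most $2^l\epsilon$ times its value. For the first, (A.2) and (A.5) give
$$\|\hat w^{(l)}-w^{(l)}(Z)\|_2\le Ca^l\big(|\tilde\gamma-\gamma|+\epsilon s_n+\tau^\eta\big)\|W(Z)\|_q=a^lO_p\{(\log N/N)^\eta\},$$
uniformly in $l$. Summing over $l$, with Lemma 1 and (A.4), yields
$$\hat Q-Q(Z)=O_p\big[\tau\{\epsilon+(\log N/N)^\eta\}\big]=o_p(1/N),\qquad \hat S-S(Z)=o_p(1).$$
This proves (b). ∎

### A.3 Proof of Theorem 2

Both means lie in the compact interval $\rho([-B,B])\subset(0,\infty)$. After clipping to this interval, ratios are Lipschitz and $\mu\mapsto1-1/\mu$ is bi-Lipschitz. It therefore suffices to study estimation of the means.

**Upper bound.** Fix $h$, and let $\bar b$ and $\bar v$ be its maximal absolute bias and maximal variance. Consider
$$\bar h=\frac1n\sum_ih\Big(\hat\beta^TX_i+\sqrt{s-|u(X_i)|^2}\,\zeta_i\Big),$$
where the $\zeta_i$ are independent standard normal variables. Averaging over the $\zeta_i$ gives a nonrandomized estimator with no larger risk.

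Given the survey, the arguments of $h$ are jointly normal with means $\beta^TX_i$, variance $s$, and correlations $u(X_i)^Tu(X_j)/s$ for $i\neq j$. Let $a_l(t)$ be the coefficients of $h(t+\sqrt s\zeta)$ in the orthonormal Hermite basis. Then $\sum_{l\ge1}a_l(t)^2\le\bar v$. Mehler's formula and Lemma 1 give
$$E\operatorname{Var}(\bar h\mid X_1,\dots,X_n)\le\frac{\bar v}n+\sum_{l\ge1}s^{-l}\big\|E\,a_l(\beta^TX)u(X)^{\otimes l}\big\|^2\le\Big(\frac1n+\frac Ak\Big)\bar v.$$
The conditional mean is within $\bar b$ of $n^{-1}\sum_i\rho(\beta^TX_i)$. The risk is therefore at most $C(1/n+\bar b^2+\bar v/d)$. The same holds for $\mu^{\rm cft}$. Now minimize over $h$.

The lower bound uses the following form of the duality of Polyanskiy and Wu (2021). We include its proof.

**Lemma 2.** *For continuous $f$ and $d\ge1$, there are probability measures $\pi_0,\pi_1$ on $[-B,B]$ such that the densities $f_i$ of $\pi_i*\mathcal N(0,s)$ satisfy*
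$$\int f\,d(\pi_1-\pi_0)\ge\tfrac12\Delta_f(s,d)^{1/2},\qquad \int\sqrt{f_0f_1}\ge1-\frac1{4d}.$$

*Proof.* Let $\bar f=(f_0+f_1)/2$. For bounded continuous $h$, set
$$\Phi(\pi_0,\pi_1;h)=\int(f-T_sh)\,d(\pi_1-\pi_0)+\{\operatorname{Var}_{\bar f}(h)/d\}^{1/2}.$$
Take the $\pi_i$ to be point masses. This shows that $\max_\pi\Phi$ bounds both the oscillation of $f-T_sh$ and $\sup_t\{\operatorname{Var}h(t+\sqrt s\zeta)/d\}^{1/2}$. Adding a suitable constant to $h$ then shows that $\max_\pi\Phi\ge\Delta_f^{1/2}/2$.

The function $\Phi$ is convex in $h$. It is concave and weakly continuous in $(\pi_0,\pi_1)$, which ranges over a compact convex set. By the minimax theorem of Fan (1953), one pair satisfies $\Phi\ge\Delta_f^{1/2}/2$ for every $h$. Taking $h=0$ gives the first claim.

Next take $h=\lambda(f_1-f_0)/\bar f$ and let $\lambda\to\infty$. With $\chi=\int(f_1-f_0)^2/\bar f$, we obtain $\chi\le(\chi/d)^{1/2}$, so $\chi\le1/d$. Finally, $1-\int\sqrt{f_0f_1}\le\chi/4$. ∎

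Products of at most $2d$ such pairs have Hellinger affinity at least $1/2$. Their overlap, the integral of the minimum of the two densities, is then at least $1/8$.

Suppose two priors give data laws with this overlap. Suppose also that the target has prior means $\mu_0,\mu_1$ and prior variances at most $v$. An estimator $\hat\mu$ with maximal risk $R$ has $E_i(\hat\mu-\mu_i)^2\le2R+2v$. Since $(\hat\mu-\mu_0)^2+(\hat\mu-\mu_1)^2\ge(\mu_1-\mu_0)^2/2$, it follows that
$$(\mu_1-\mu_0)^2\le64(R+v).\tag{A.8}$$

**Lower bound.** Take $g=0$, and let $R^*$ be the minimax risk for $\mu^{\rm obs}$. We use exposures supported on $0$ and the points $x_j=\sqrt s\,V^{-1/2}e_j$, where $e_1,\dots,e_k$ is the standard basis. The values $\theta_j=\beta^Tx_j$ can be chosen freely in $[-B,B]$. Observing $\hat\beta$ is equivalent to observing independent $Y_j\sim\mathcal N(\theta_j,s)$. Any law giving mass at most $1/k$ to each $x_j$ satisfies (3).

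*The survey term.* Fix all $\theta_j=t_0$, where $\rho(t_0)\ne1$. Give mass $w/k$ to each $x_j$ and mass $1-w$ to $0$. Estimating $\mu^{\rm obs}=1+w\{\rho(t_0)-1\}$ amounts to estimating a binomial proportion. Hence $R^*\ge1/(Cn)$.

*The case $k\le n$.* Let $P$ be uniform on the $x_j$, so that the survey carries no information. Let $R(f)$ be the minimax risk for $k^{-1}\sum_jf(\theta_j)$; thus $R(\rho)\le R^*$. Applying (A.8) to the priors $\pi_i^{\otimes k}$ gives, for every continuous $f$,
$$\Delta_f(s,k)\le256\{R(f)+\|f\|_\infty^2/k\}.\tag{A.9}$$

We remove the last term by first subtracting an easily estimated part of $\rho$. Let
$$r=\inf_h\sup_{|t|\le B}E\{h(t+\sqrt s\zeta)-\rho(t)\}^2,$$
with the infimum over bounded continuous $h$. Posterior means of $\rho(t)$ are bounded and continuous. The minimax theorem therefore shows that $r$ is the largest Bayes risk, attained by some prior $\pi$. Also $r>0$, since $\rho$ is nonconstant. Posterior variances add under $\pi^{\otimes k}$, so $R(\rho)\ge r/k$.

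Choose a bounded continuous $h_0$ with maximal risk at most $2r$, and put $f=\rho-T_sh_0$. Then $\|f\|_\infty^2\le2r$, and $h_0(Y_j)$ has variance at most $2r$. Subtracting $k^{-1}\sum_jh_0(Y_j)$ from an estimator gives the first inequality below. Adding $h_0$ to a candidate $h$ gives the second:
$$R(f)\le2R(\rho)+4r/k,\qquad \Delta_\rho(s,k)\le2\Delta_f(s,k)+4r/k.$$
Together with (A.9) and $r/k\le R(\rho)$, these yield $\Delta_\rho(s,k)\le CR^*$.

*The case $k>n$.* Take $\pi_0,\pi_1$ from Lemma 2 with $f=\rho$ and $d=n$. Group the categories into $\lfloor k/2\rfloor\ge k/3$ pairs. In each pair, select one member by a fair coin and give it mass $1/k$. Put all remaining mass at $0$.

Under prior $i$, draw the $\theta_j$ of selected members from $\pi_i$ and those of their partners from $\pi_{1-i}$, independently. Set any leftover $\theta_j$ to zero. The prior means of $\mu^{\rm obs}$ differ by at least $\Delta_\rho(s,n)^{1/2}/6$. Its prior variances are at most $\|\rho\|_\infty^2/k$.

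The survey has the same marginal law under both priors. Given the survey, the pairs of observations $Y_j$ are independent. A pair that the survey does not visit has density
$$(f_0\otimes f_1+f_1\otimes f_0)/2$$
under both priors. At most $n$ pairs are visited. Each of these, with its selected member listed first, has density $f_i\otimes f_{1-i}$.

The affinity of the two data laws is thus at least $\{1-1/(4n)\}^{2n}\ge1/2$. By (A.8) and the survey term,
$$\Delta_\rho(s,n)\le C(R^*+1/k)\le C(R^*+1/n)\le CR^*.\qquad∎$$

### A.4 Proof of Theorem 3

Let $h$ be any candidate in the definition of $\Delta_\rho$, and let $p=T_sh$. The Hermite generating function gives $p(t+y)=\sum_la_l(t)y^l/(s^ll!)^{1/2}$. Hence $p$ is entire, and
$$\operatorname{Var}h(t+\sqrt s\zeta)=\sum_{l\ge1}\frac{s^l}{l!}p^{(l)}(t)^2.\tag{A.10}$$

**Upper bound for the exponential link.** The Chebyshev interpolant $p$ of degree $L$ has error at most $2e^Bb_{L+1}$ on $[-B,B]$. By Rolle's theorem, for $l\le L$ the derivative $p^{(l)}$ interpolates $e^t$ at $L+1-l$ points of this interval. The interpolation remainder formula gives
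$$|p^{(l)}(t)|\le e^B+e^B\frac{(2B)^{L+1-l}}{(L+1-l)!}\le2e^{3B},\qquad |t|\le B.\tag{A.11}$$
Take $h=p_s$, defined as in (2), so that $T_sh=p$. By (A.10), its variance is at most $C\kappa_L$. Therefore $\Delta_\rho\le C\Psi$. Since $T_{s-v}p_s=p_v$, the nonrandomized estimator of Section A.3 is the polynomial method.

**Lower bound for $s\ge1$.** Let $h$ be arbitrary, with maximal absolute bias $\bar b$ and maximal variance $\bar v$, and let $p=T_sh$. Define the Chebyshev coefficients
$$c_j(p)=\frac1\pi\int_0^\pi p(B\cos y)\cos(jy)\,dy=\sum_{i\ge0}\frac{(B/2)^{j+2i}}{i!\,(j+i)!}\,p^{(j+2i)}(0).$$
In particular, $c_j(\exp)\ge b_j$, and so $c_j(p)\ge b_j-\bar b$.

Put $y_l=(s^l/l!)^{1/2}p^{(l)}(0)$. By (A.10), $\sum_{l\ge1}y_l^2\le\bar v$. The series above can be rewritten as
$$\Big(\frac{s^j}{j!}\Big)^{1/2}\frac{c_j(p)}{b_j}=\sum_{i\ge0}\frac{\{B^2/(4s)\}^i}{i!}\Big\{\frac{(j+2i)!\,j!}{(j+i)!^2}\Big\}^{1/2}y_{j+2i}.$$
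The ratio of factorials satisfies
$$\frac{(j+2i)!\,j!}{(j+i)!^2}=\prod_{r=1}^i\frac{j+i+r}{j+r}\le\binom{2i}i\le4^i.$$
Minkowski's inequality now gives
$$\sum_{j\ge1}\frac{s^j}{j!}\Big\{\frac{c_j(p)}{b_j}\Big\}^2\le e^{B^2/s}\,\bar v.$$

If $\bar b>0$, let $L\ge0$ be the least integer with $b_{L+1}<2\bar b$. Then $c_j(p)\ge b_j/2$ for $1\le j\le L$, so $\kappa_L\le4e^{B^2}\bar v$. It follows that
$$\Psi\le4e^{B^2}(\bar b^2+\bar v/d).$$
If $\bar b=0$, the bound on $\kappa_L$ holds for every $L$, and we let $L\to\infty$.

**The case $s<1$, and the linear link.** Both links satisfy $\rho(B)-\rho(-B)\ge2B$. If $\bar b<B/2$, then $p'(t)>1/2$ at some $t\in[-B,B]$, and (A.10) gives $\bar v\ge s/4$. Hence, for every $s$,
$$\Delta_\rho\ge\tfrac14\min(B^2,s/d).$$
For $s<1$ we have $\Psi\le\min(B^2/4,\,2s/d)$, which completes the exponential case.

For the linear link, the choices $h(y)=1$ and $h(y)=1+y$ give $\Delta_\rho\le\min(B^2,s/d)$. Finally, $s/d=\max\{k/(mn),1/m\}$. ∎

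### A.5 Proof of Corollary 1

For $s\ge1$ we have $N\le d\le sN$. Treating $L<l$ and $L\ge l$ separately shows that, for each fixed $l\ge1$,
$$\Psi\ge C_l^{-1}\min(1,\ s^{l-1}/N)\qquad(s\ge1).\tag{A.12}$$

(a) If $s$ is bounded, then $\Psi\le(e^s-1)/d=O(1/N)$. If $s\to\infty$ along a subsequence, (A.12) with $l=2$ gives $N\Delta_\rho\to\infty$.

In the latter case, use the two priors of Section A.3 built from $f=\rho$. Their means differ by at least $\Delta_\rho^{1/2}/6$, their variances are $O(1/k)=o(\Delta_\rho)$, and their data laws have overlap at least $1/8$. By Chebyshev's inequality, every estimator of $\mu^{\rm obs}$ errs by at least $\Delta_\rho^{1/2}/24$, with probability at least $1/16-o(1)$, at some point of (3).

(b) By (A.12), $\Psi\to0$ forces $\max(1,s)^l/N\to0$ for every $l$. This is equivalent to $\log^+s=o(\log N)$. Conversely, under that condition, $\kappa_L/d\le e\max(1,s)^L/N\to0$ for every fixed $L$. Since $b_{L+1}\to0$ as $L\to\infty$, we obtain $\Psi\to0$.

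(c) Let $L=\lfloor\log n/\{(1+c)\log\log n\}\rfloor$. Eventually $L\le s$, so $s^L/L!\le\kappa_L\le Ls^L/L!$. By Stirling's formula, both $b_{L+1}^2$ and $\kappa_L/d$ equal $n^{-2/(1+c)+o(1)}$. For large $n$, a smaller degree increases the first term and a larger degree increases the second.

(d) By Theorem 2, there are functions $h_n$ with bounded variance such that $p_n=T_sh_n\to\rho$ uniformly on $[-B,B]$. Since $s\ge s_0>0$, (A.10) bounds the $l$th Taylor coefficient of $p_n$ at zero by $C(s_0^ll!)^{-1/2}$. The $p_n$ are therefore locally uniformly bounded on $\mathbb C$. By Montel's theorem, a subsequence converges to an entire function, which equals $\rho$ on $[-B,B]$. ∎

### A.6 Proof of Theorem 4

If $\hat\beta_j\sim\mathcal N(\beta,JV)$, their average is sufficient and has law $\mathcal N(\beta,V)$. The lower bound therefore follows from Theorem 3.

For the upper bound, write $\hat\beta_j-\beta=(JV)^{1/2}Z_j$, where $EZ_j=0$ and $\operatorname{Cov}Z_j\preceq I_k$. Expanding the products in $\check R$ gives
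$$\check R(x)=\sum_{|S|\le L}\frac{p^{(|S|)}(\beta^Tx)}{(J)_{|S|}}\prod_{j\in S}\sqrt J\,Z_j^Tu(x).$$
The empty set contributes $p(\beta^Tx)$. Given the survey, terms with different sets $S$ are orthogonal. Moreover, $E\langle K,\bigotimes_{j\in S}Z_j\rangle^2\le\|K\|^2$ for every fixed tensor $K$.

The expected conditional variance of $n^{-1}\sum_i\check R(X_i)$ is therefore at most
$$\sum_{l=1}^L\frac{J^l}{l!\,(J)_l}\,E\Big\|\frac1n\sum_ip^{(l)}(\beta^TX_i)u(X_i)^{\otimes l}\Big\|^2.$$
By Lemma 1 and (A.11), the last expectation is at most $Cs^l(1/n+A/k)$. Since $J\ge L^2$, we also have $(J)_l/J^l\ge1-l(l-1)/(2J)\ge1/2$. The risk for each of the two means is thus at most
$$C\big(1/n+b_{L+1}^2+\kappa_L/d\big).$$
Restricting the degree to $L\le L_n$ increases the infimum of $b_{L+1}^2+\kappa_L/d$ by at most $1/n$, because $\kappa_L$ is increasing and $b_{L_n+1}^2\le1/n$. Clipping the means and taking their ratio completes the proof. ∎
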